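# The Fractional Influence Score: A Phase Diagram for Ranking Master Predictors in Orthogonal Gaussian Multivariate Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** B-MASTER ranks predictors by the Fractional Influence Score (FIS), which divides each response equally among the predictors that affect it. Its theory concerns coefficients and row supports. Whether pooling responses can make the FIS ranking reliable when individual effects are weak is left open.

**Results:** Take $N$ observations, $P$ orthogonal predictors, independent Gaussian errors of known variance $\sigma^2$, and nonzero coefficients of magnitude at least $\sigma\sqrt{2r\log P/N}$. For $0<r<1$, the worst-case number of responses needed to estimate the FIS per response to small fixed accuracy is $\exp(P^{\psi(r)+o(1)})$. Here $\psi(r)=(1-2r)/3$ for $r\le1/5$, and $\psi(r)=(1-\sqrt{r(2-r)})/2$ for $1/5\le r<1$. An explicit estimator attains this exponent knowing only the lower bound on the effect sizes. With a smaller exponent, no method can reliably name the top predictor, even when its score exceeds all others by an arbitrary fixed factor. For $r>1$ and large $P$, one response suffices.

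**Supplementary information:** Proofs are in Sections S1–S5.

## 1 Introduction

Studies that link microbial abundances to metabolites, or copy numbers to gene expression, often seek *master predictors*: variables that act on many responses (Peng et al., 2010). The B-MASTER procedure of Das et al. (2024) selects predictor–response edges from a Bayesian multivariate regression and orders the predictors by

$$\mathrm{FIS}(g)=\sum_{q=1}^Q\frac{\mathbf 1\{\beta_{gq}\ne0\}}{h_q},\qquad h_q=\#\{p:\beta_{pq}\neq0\},$$

with $0/0=0$. A predictor thus earns more from a response that it shares with few others.

Theorem 4 of Das et al. asserts that active predictors are selected once their coefficient *rows* have norm of order $\sqrt{\log(PQ)/N}$. Conditions on row norms are attractive because weak effects accumulate over responses; see Kolar et al. (2011) for thresholds in the normal means model. The natural improvement would carry such a guarantee over to the FIS ranking, on which their data analysis rests. We determine how far any method can go in that direction.

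The difficulty is the denominator $h_q$. For a single Gaussian vector, the limits of detecting rare and weak effects are known (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014), as are those of counting them (Carpentier and Verzelen, 2019). The FIS instead averages a function of the count over many vectors.

The closest earlier work is on *population recovery* (Dvir et al., 2012), whose basic task is to estimate the frequency of the all-zero string from corrupted binary strings. Under bit flips at a fixed rate and at fixed accuracy, strings of length $P$ require $\exp(\Theta(P^{1/3}))$ samples (Polyanskiy et al., 2017; De et al., 2017). Those papers also treat erasures and varying flip rates, and O'Donnell and Sharma (2025) give an upper bound for asymmetric flips. These results assume binary inputs, whereas regression effects range over a continuum. Even for a known common effect, thresholding at half its size and applying the bit-flip bound gives the exponent $(1-r/4)/3$, which does not vanish until $r=4$.

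We prove (i) finite-sample bounds on the logarithm of the required number of responses, which match up to constants for effects of equal magnitude; (ii) the exact exponent $\psi(r)$, for both equal and unknown unequal effects; and (iii) an example with an unidentifiable leading predictor. Results (i) and (ii) assume an orthogonal design. Result (iii) covers every design with bounded Gram spectrum, and correlated Gaussian errors. To our knowledge, these are the first minimax results for the FIS, and the phase diagram is new.

Section 2 gives the model and estimator, and Section 3 states the theorems. Section 4 relates them to B-MASTER, and Section 5 lists open questions.

## 2 Estimating Fractional Influence

### 2.1 Model

Let $Y=XB+E$, where $B=(\beta_{pq})$ is $P\times Q$. Except in Theorem 3, we assume $X^\top X=NI$ and independent $N(0,\sigma^2)$ errors with $\sigma$ known. The sufficient statistic $Z=X^\top Y/(\sigma\sqrt N)$ then has independent entries

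$$Z_{pq}\sim N(\theta_{pq},1),\qquad \theta_{pq}=\sqrt N\beta_{pq}/\sigma .$$

Given $\mu>0$ and an integer $H\le P$, consider two classes of matrices with $\max_qh_q\le H$:

- $\mathcal B_{\ge}$, in which every nonzero entry has $|\theta_{pq}|\ge\mu$;
- $\mathcal B_{=}$, in which every nonzero entry has $|\theta_{pq}|=\mu$.

The target is $\varphi_g=\mathrm{FIS}(g)/Q\in[0,1]$. For either class, put

$$R(Q)=\inf_{\hat\varphi}\sup_B\mathbb E|\hat\varphi-\varphi_g|,\qquad Q^*=\min\{Q:R(Q)\le\delta\}.$$

Neither quantity depends on $g$. We write $Q^*_\ge$ and $Q^*_=$ for the two classes, so $Q^*_=\le Q^*_\ge$.

### 2.2 Information and Critical Scale

Let $f_0$ and $f_1$ be the densities of $N(0,1)$ and $\frac12N(\mu,1)+\frac12N(-\mu,1)$, and let $f_t=(1-t)f_0+tf_1$. Define

$$I(t)=\int\frac{(f_1-f_0)^2}{f_t},\qquad D(x)=\frac{x^2}{P}\,I(x/P)\quad(0<x\le P/2).$$

The function $D(x)$ measures the evidence that about $x$ randomly placed edges leave in one response. We have

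$$tI(t)=\int\frac{(f_1-f_0)^2}{(1/t-1)f_0+f_1},\qquad 1+(1-t)^2I(t)=\int\frac{f_1^2}{f_t}\le\frac1t. \tag{1}$$

Hence $tI(t)$ is nondecreasing and $t(1-t)I(t)\le1$. It follows that $D(x)/x$ is positive, continuous, nondecreasing and at most 2.

Let $k=\log(1/\delta)\le H$. Let $h$ be the largest number in $(0,H/2]$ with $D(h)\le\sqrt{kh}$, and set

$$m=\sqrt{kh},\qquad D=D(h),\qquad L=m\log(em/D). \tag{2}$$

Since $D(k/4)\le k/2$, these quantities satisfy

$$h\ge k/4,\qquad k/2\le m\le 2h,\qquad D\le m\le L,\qquad D=m\ \text{ if }h<H/2. \tag{3}$$

To interpret (2), recall that approximating the OR of $h$ bits within $\delta$ requires a polynomial of degree about $\sqrt{kh}$ (Nisan and Szegedy, 1994; Buhrman et al., 1999). Unless the cap $H$ binds first, $h$ is the point where the evidence $D(h)$ reaches that degree.

### 2.3 Estimator

Put $t=h/P$, $\varepsilon=m/(3h)\le2/3$ and $M=\lceil6m\rceil$. Apply the following steps to each column $(Z_1,\dots,Z_P)$.

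- **Damping score.** Let $\xi=t+(f_1-f_0)/(I(t)f_t)$.
- **Edge score.** For $\mathcal B_=$, let $\chi=\xi$. For $\mathcal B_\ge$, let $\chi(z)=1-\mathbb E[e^{\Omega^2/2}\cos(\Omega z)]$, where $\Omega$ is a sum of $n_0=\lceil\log(100P/\delta)\rceil$ independent uniform variables on $[-e/\mu,e/\mu]$.
- **Interpolation.** For complex $y$, let
$$s_y=\begin{cases}\varepsilon\xi+\dfrac{y-\varepsilon}{1-\varepsilon}(\chi-\varepsilon\xi),&h<H/2,\\[4pt] y\chi,&h=H/2,\end{cases}\qquad T(y)=\int_0^1\prod_{p\ne g}\{1-v\,s_y(Z_p)\}\,dv .$$
- **Truncation.** If $h<H/2$, let $\tilde T=T$. Otherwise, let $\tilde T$ keep the powers of $y$ in $T$ up to $M'=\lceil20m\rceil$.
- **Extrapolation.** Return $U=\chi(Z_g)\operatorname{Re}\int\tilde T\,d\nu$, where $\nu$ is the explicit measure of Lemma S2 with parameters $(\varepsilon,\rho,M)$. Take $\rho=\{6P(1+\|\chi\|_\infty)\}^{-1}$ for $\mathcal B_\ge$ with $h<H/2$, and $\rho=1/3$ otherwise.

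The estimator is the average of $U$ over the columns.

If $j$ predictors other than $g$ affect a response, then $T(1)$ is almost unbiased for $\int_0^1(1-v)^jdv=1/(1+j)$, but its variance can be enormous. The variance is controlled near $y=\varepsilon$, and $\nu$ extrapolates from there to $y=1$.

Analytic extrapolation comes from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017; De et al., 2017). The Fourier score follows Jin (2008). Interpolating between the two scores is what accommodates unknown effect sizes.

## 3 Theoretical Properties

**Theorem 1 (Finite-sample bounds).** *In the model of Section 2.1, there are absolute constants $c,C,\delta_0>0$ such that, for all $\mu>0$, $H\le P$ and $e^{-H}\le\delta\le\delta_0$,*

$$cL\le\log(Q^*_=/\delta)\le CL,\qquad cL\le\log(Q^*_\ge/\delta)\le CL\ell,$$

*where $\ell=\log P+\mu^{-2}\log^2(P/\delta)$. The estimator of Section 2.3 has risk at most $\delta$ for every $Q\ge e^{CL}$ on $\mathcal B_=$, and for every $Q\ge e^{CL\ell}$ on $\mathcal B_\ge$.*

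For fixed $\mu$ and $\delta$ with $H=P$, we have $D(x)\asymp x^2/P$. Then $L\asymp P^{1/3}$, as for bit flips. New behavior appears when $\mu$ grows.

**Theorem 2 (Phase diagram).** *In the same model, fix $r>0$ and $0<\lambda\le1$. Let $P\to\infty$ with $\mu^2=2r\log P$, $H=\lfloor P^\lambda\rfloor$, $\delta\le\delta_0$ and $\log(1/\delta)=P^{o(1)}$. For both classes,*

$$\log(Q^*/\delta)=P^{\min\{\psi(r),\,\lambda/2\}+o(1)},\qquad
\psi(r)=\begin{cases}(1-2r)/3,&0<r\le1/5,\\ \big(1-\sqrt{r(2-r)}\big)/2,&1/5\le r\le1,\\ 0,&r\ge1.\end{cases}$$

This also gives a ranking guarantee. Fix $A,a>0$, take $\delta=P^{-A-2}$, and suppose $\log Q\ge P^{\psi(r)+a}$. For large $P$, Markov's inequality and a union bound show that all $P$ normalized scores are estimated within $P^{-A}$ with probability at least $1-1/P$. With a smaller exponent, even a very large lead cannot be found.

**Theorem 3 (A hidden leader).** *Fix $0<r<1$ and an integer $K\ge2$. Let $X$ be any design with $\|X^\top X\|_{\rm op}\le\bar\kappa N$. Let the rows of $E$ be independent $N_Q(0,\Sigma)$ with $\Sigma\succeq\sigma^2I$, and put $\beta^2=2r\sigma^2\log P/(\bar\kappa N)$. Let $P,Q\to\infty$ with $K$ dividing $Q$, and assume one of the following:*

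*(i) $\log Q\le P^{\psi(r)-a}$ for a fixed $a\in(0,\psi(r))$, and $H=\lceil P^{2\psi(r)}\rceil$;*

*(ii) $Q\le P^A$ for a fixed $A$, and $H$ is a sufficiently large constant depending on $r,K,A$.*

*Then, for every rule $\hat g$, there is a matrix $B$ with entries in $\{0,\pm\beta\}$ and $\max_qh_q\le H$ such that:*

- *each of the predictors $1,\dots,K$ affects exactly $Q/K$ responses;*
- *one of them, $g$, has $\mathrm{FIS}(g)\ge Q/(3K)\ge K\max_{p\ne g}\mathrm{FIS}(p)$;*
- *$\mathbb P_B(\hat g=g)\le1/K+o(1)$, where the $o(1)$ term does not depend on the rule.*

**Remark 1 (Counting responses is easier).** In the setting of Theorem 2, fix $\delta$ and consider the fraction of responses that $g$ affects. On $\mathcal B_=$, the average of $(Z_{gq}^2-1)/\mu^2$ is unbiased for this fraction, with variance at most $(2+4\mu^2)/(Q\mu^4)$. On $\mathcal B_\ge$, averaging $\chi(Z_{gq})$ needs only polynomially many responses, by (S3) below. The stretched-exponential cost therefore comes from the weights $1/h_q$.

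**Remark 2 (Strong effects).** For $r>1$, select the entries with $|Z_{pq}|>\sqrt{2\log P}$. A given column has a false positive with probability $o(1)$, and a given edge is missed with probability $o(1)$. If there is no false positive and $g$ is selected, its share errs by at most $(h_q-\hat h_q)/h_q$, whose mean is $o(1)$. Thus $R(1)\to0$ on $\mathcal B_\ge$.

## 4 Master Predictors in the B-MASTER Analysis

Theorem 3 applies within the design, sparsity and error assumptions (A1)–(A3) of Das et al. Take an orthogonal design, $\Sigma=\sigma^2I$, and $N$ so large that $QH\log(PQ)=o(N)$. Each of the $K$ candidates has row norm $\beta\sqrt{Q/K}$, which exceeds $\sqrt{\log(PQ)/N}$ by an unbounded factor. Yet, asymptotically, no procedure finds the leader more often than a guess among the candidates. Changing the prior, sampler or selection rule cannot help.

For orthogonal designs and polynomially many responses, a uniform FIS guarantee thus needs an *entrywise* signal condition, with sharp threshold $\sigma\sqrt{2\log P/N}$. This is the threshold that already works for one response.

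These are worst-case statements, and they do not show that the published colorectal cancer ranking is wrong. Our examples mix responses that have one predictor with responses that have many. The published scores are nearly proportional to the numbers of selected metabolites. For example, the first and last genera have scores 1.45 and 0.20, from 136 and 19 metabolites.

## 5 Discussion

Pooling responses does make the FIS estimable when individual edges cannot be recovered, but the worst-case cost is $\exp(P^{\psi(r)+o(1)})$ responses. Unknown effect sizes leave this exponent unchanged. Capping the number of predictors per response at $P^\lambda$ lowers it only when $\lambda<2\psi(r)$.

We have not determined the exact exponent for correlated designs or for $P\gg N$, and the upper bound uses a known noise variance. It is also open whether the factor $\ell$ in Theorem 1 is necessary.

---

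# Supplementary Material

In Sections S1–S3, the letters $c,c',C$ denote positive absolute constants. We take $\delta_0=e^{-400}$, so that $k\ge400$. No constant has been optimized.

## S1 Two Populations of Responses

We use moment matching, as in Lepski et al. (1999) and Cai and Low (2011), with priors built from Fejér kernels.

**Lemma S1.** *Let $u,d\ge1$ and $b\ge2$ be integers. There are laws $\pi_0,\pi_1$ on $\{0,\pm\mu\}^{ub}$ under which the number $J$ of nonzero entries is at most $u$, and each entry is nonzero with probability at most $1/b$. Write $\gamma_i=\mathbb E_{\pi_i}(1+J)^{-1}$, and let $\tau$ be the total variation distance between $\pi_0*N(0,I)$ and $\pi_1*N(0,I)$. Then:*

*(a) $\tau\le\{30\,u\,I(1/b)/(bd)\}^{d/2}$.*

*(b) $\gamma_0\ge1/2$ and $\gamma_1\le6d/\sqrt u$.*

*(c) If $u=k_1n$ for positive integers $k_1,n$ with $d\le k_1\sqrt n/8$, then $\gamma_0-\gamma_1\ge88^{-k_1}/2$.*

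**Proof.** Let $F_d$ be the Fejér probability measure on $[-\pi,\pi]$. Its density is at most $d/(2\pi)$, and its Fourier coefficients are $(1-|l|/d)_+$. Put

$$\omega_0=\tfrac12(\text{point mass at }0)+\tfrac12F_d,\qquad\omega_1=F_{2d}.$$

The difference $\hat\omega_0(l)-\hat\omega_1(l)$ is nonnegative. It vanishes for $|l|\le d$ and equals $1/2$ for $|l|\ge2d$.

To sample from $\pi_i$, draw $x\sim\omega_i$ and set $t=(1-\cos x)/4$. Split the coordinates into $u$ blocks of size $b$. Independently given $t$, each block receives one nonzero entry with probability $t$, at a uniform position and with a uniform sign. The moments of $t$ under $\omega_0$ and $\omega_1$ agree through order $d$.

*(a)* Given $t$, a noisy block has density $G_t=(1-t)G_0+tG_1$. Here $G_0=f_0^{\otimes b}$, and $G_1$ averages the $b$ products in which one factor is replaced by $f_1$.

Put $s=1/b$ and $w=sI(s)\le2$. Direct calculation and (1) give

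$$\int\frac{f_0^2}{f_s}=1+s^2I(s),\qquad \int\frac{f_0f_1}{f_s}=1-s(1-s)I(s)\in[0,1],\qquad\int\frac{f_1^2}{f_s}\le1+I(s).$$

With $\bar G=f_s^{\otimes b}$, it follows that $\int G_0^2/\bar G\le e^w$ and

$$\int G_1^2/\bar G\le\{s(1+I(s))+1-s\}e^w=(1+w)e^w .$$

So $W_t=G_t/\bar G-1$ is affine in $t$ and has mean zero under $\bar G$. By convexity, its squared $L^2(\bar G)$ norm is at most $(1+w)e^w-1\le11w$.

Relative to $\bar G^{\otimes u}$, the difference of the two observation densities is

$$\sum_{S\subseteq\{1,\dots,u\}}\int\prod_{i\in S}W_t(z^{(i)})\,d(\omega_0-\omega_1).$$

Terms with different $S$ are orthogonal. Those with $|S|\le d$ vanish, because the integrand is a polynomial in $t$ of degree at most $d$. The others have squared norm at most $4(11w)^{|S|}$. By Cauchy–Schwarz,

$$\tau^2\le\sum_{l>d}(11uw)^l/l!.$$

If $11uw\le d$, this sum is at most $(11uw/d)^de^d\le(30uw/d)^d$. Otherwise (a) is trivial.

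*(b)* The atom at $x=0$ forces $J=0$, so $\gamma_0\ge1/2$. Next, $t\ge x^2/(2\pi^2)$ and

$$\mathbb E[(1+J)^{-1}\mid x]=\int_0^1(1-vt)^u\,dv\le\min\{1,1/(ut)\}. \tag{S1}$$

Hence

$$\gamma_1\le\frac d\pi\int_{\mathbb R}\min\Big\{1,\frac{2\pi^2}{ux^2}\Big\}\,dx=\frac{4\sqrt2\,d}{\sqrt u}\le\frac{6d}{\sqrt u}.$$

*(c)* Draw $v$ uniformly from $[0,1]$. Given $v$, let $S$ be a sum of $u$ independent steps that equal $\pm1$ with probability $v/8$ each, and zero otherwise. A step has characteristic function $1-vt$ at $x$. So (S1) gives $\gamma_i=\mathbb E\hat\omega_i(S)$, and therefore

$$\gamma_0-\gamma_1\ge\tfrac12\mathbb P(|S|\ge2d).$$

Fix $v\ge1/2$. A sum of $n$ steps has variance $p=nv/4\ge n/8$ and fourth moment at most $p+3p^2\le11p^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt n/4$ with probability at least $1/88$.

Apply this to $k_1$ independent groups of steps and to both signs. We obtain $\mathbb P(|S|\ge k_1\sqrt n/4\mid v)\ge2\cdot88^{-k_1}$. Since $\mathbb P(v\ge1/2)=1/2$, part (c) follows. ∎

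## S2 Lower Bound in Theorem 1

It suffices to treat $\mathcal B_=$.

**Step 1: Parameters.** Let $\alpha=10^{-7}$, and apply Lemma S1 with

$$k_1=\lfloor k/40\rfloor,\quad n=\lceil\alpha h/k\rceil,\quad u=k_1n,\quad d=\lfloor k_1\sqrt n/8\rfloor,\quad b=\lceil P/h\rceil .$$

By (3), $u\le(\alpha h+k)/40\le h/8$. Hence $u+1\le H$ and $ub\le P-1$. Since $k_1\ge\max(8,k/80)$, we have $d\ge k_1\sqrt n/16\ge cm$. Part (c) gives $\gamma_0-\gamma_1\ge\sqrt\delta/2$.

**Step 2: Distance.** Monotonicity of $tI(t)$ gives $I(1/b)/b\le D/h$. The base in part (a) is therefore at most

$$480\sqrt n\,D/h=480\sqrt{nk/h}\;D/m .$$

If $n\ge2$, then $n\le2\alpha h/k$, and the base is at most $D/(em)$. If $n=1$, the base is at most $960D/m\le e^8D/(em)$, and $d\le k$. In both cases,

$$\tau\le e^{4k}\{D/(em)\}^{d/2}\le e^{4k-c'L}.$$

**Step 3: Testing.** Set $\theta_{gq}=\mu$ for all $q$. Independently in each column, fill $ub$ other coordinates from $\pi_i$, and set the rest to zero. Then $\varphi_g$ has mean $\gamma_i$ and variance at most $1/(4Q)$. The two data laws are within total variation distance $Q\tau$. Le Cam's two-point inequality gives

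$$R(Q)\ge\tfrac12(\gamma_0-\gamma_1)(1-Q\tau)-\frac1{2\sqrt Q}.$$

If $Q\ge\delta^{-2}$ and $Q\tau\le1/2$, the right side is at least $\sqrt\delta/8-\delta/2>\delta$.

Averaging estimates over equal groups of columns shows that $R(lQ)\le R(Q)$ for every integer $l\ge1$. Thus $Q=Q^*_=\lceil\delta^{-2}\rceil$ has $R(Q)\le\delta$, which forces $Q\tau>1/2$. Taking logarithms gives

$$\log(Q^*_=/\delta)\ge c'L-6k.$$

Since also $\log(Q^*_=/\delta)\ge k$, we conclude that $\log(Q^*_=/\delta)\ge c'L/7$. ∎

## S3 Upper Bounds in Theorem 1

The multipliers in the next lemma are classical in the approximation of bounded analytic functions (Babenko, 1958).

**Lemma S2.** *Let $0<\varepsilon<1$, $0<\rho\le1/3$, and let $M\ge1$ be an integer. There is a complex measure $\nu$ on $\{|y-\varepsilon|\le3\rho\varepsilon\}$, of total variation at most $\rho^{-M}$, such that every polynomial $\Phi$ satisfies*

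$$\Big|\Phi(1)-\int\Phi\,d\nu\Big|\le e^{-\varepsilon M}\max_{|1-y|\le1}|\Phi(y)| .$$

**Proof.** Put $a=1-\varepsilon$ and $y(\zeta)=1-(a-\zeta)/(1-a\zeta)$. This map sends the closed unit disc onto $\{|1-y|\le1\}$, and $y(a)=1$. On $|\zeta|=\rho$,

$$|y(\zeta)-\varepsilon|=\frac{(1-a^2)\rho}{|1-a\zeta|}\le3\rho\varepsilon.$$

Write $\Phi(y(\zeta))=\sum_lc_l\zeta^l$. The Poisson integral of $\zeta^{-M}\Phi(y(\zeta))$ at $a$ equals $\sum_lc_la^{|l-M|}$ and has modulus at most $\max|\Phi|$. Multiplying by $a^M$ gives

$$\Big|\Phi(1)-\sum_{l<M}c_l(a^l-a^{2M-l})\Big|\le a^M\max|\Phi| .$$

Express each $c_l$ by Cauchy's formula on $|\zeta|=\rho$. The sum becomes $\int\Phi\,d\nu$, with total variation at most $\sum_{l<M}\rho^{-l}\le\rho^{-M}$. ∎

We now analyze $U$ for one column, which has $j$ nonzero entries outside row $g$. Write $\mathbb E_\theta$ for expectation under $N(\theta,1)$, and $\|\cdot\|$ for the $L^2$ norm of a random variable.

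**Step 1: The scores.** The function $\xi$ is even, and it increases with $|z|$ because $f_1/f_0$ does. Writing $f_0=f_t-t(f_1-f_0)$ and $f_1=f_t+(1-t)(f_1-f_0)$ shows that $\mathbb E_0\xi=0$ and $\mathbb E_{\pm\mu}\xi=1$.

Let $V_0,V_1$ be the corresponding variances. The variance of $\xi$ under $f_t$ is $1/I(t)=ht/D$, and it is at least $(1-t)V_0+tV_1$. Also $|f_1-f_0|/f_t\le1/t$, since $t\le1/2$. Therefore

$$V_0,V_1\le h/D,\qquad PV_0\le2h^2/D,\qquad|\xi|\le\tfrac12+h/D. \tag{S2}$$

For $\mathcal B_\ge$, the identity $\mathbb E_\theta\cos(\Omega Z)=e^{-\Omega^2/2}\cos(\Omega\theta)$ gives

$$\mathbb E_\theta\chi=1-\Big\{\frac{\sin(e\theta/\mu)}{e\theta/\mu}\Big\}^{n_0},\qquad\|\chi\|_\infty\le1+e^{e^2n_0^2/(2\mu^2)}\le e^{C\ell}. \tag{S3}$$

Thus, in both classes, $\mathbb E_0\chi=0$ and $|\mathbb E_\theta\chi-1|\le\delta':=\delta/(100P)$ for every allowed $\theta\ne0$.

**Step 2: Bias before truncation.** Clearly $\mathbb E_0s_y=0$ and $s_1=\chi$. We claim that

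$$|1-\mathbb E_\theta s_y|\le1+4\delta'\qquad\text{for }|1-y|\le1\text{ and every allowed }\theta.$$

For $h=H/2$ this is immediate. For $h<H/2$, put $\zeta=(1-y)/(1-\varepsilon)$, so that

$$1-s_y=\zeta(1-\varepsilon\xi)+(1-\zeta)(1-\chi).$$

Here $D=m$, so (S2) gives $\varepsilon|\xi|\le2/3$. Thus $1-\varepsilon\xi$ is positive and decreases with $|z|$. Since $|Z|$ increases stochastically with $|\theta|$, the first two moments of $1-\varepsilon\xi$ decrease with $|\theta|$. In particular, $0\le\mathbb E_\theta(1-\varepsilon\xi)\le1-\varepsilon$ for $|\theta|\ge\mu$. The claim follows because $|\zeta|\le1/(1-\varepsilon)\le3$.

The polynomial $\Phi(y)=\mathbb ET(y)$ therefore satisfies

$$\max_{|1-y|\le1}|\Phi|\le(1+4\delta')^P\le2,\qquad\Big|\Phi(1)-\frac1{1+j}\Big|\le(1+\delta')^P-1\le\frac\delta{50}.$$

As $\varepsilon M\ge2k$, Lemma S2 shows that $\mathbb E\int T\,d\nu$ is within $\delta/50+2\delta^2$ of $1/(1+j)$.

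**Step 3: Truncation.** Suppose $h=H/2$. Then

$$T(y)=\sum_l\frac{(-y)^le_l}{l+1},$$

where $e_l$ is the $l$th elementary symmetric polynomial in $(\chi(Z_p))_{p\ne g}$. Since $j\le2h$, we have $|\mathbb Ee_l|\le(3h)^l/l!$. On the support of $\nu$, $|y|\le2\varepsilon=2m/(3h)$. Truncation therefore changes the mean by at most

$$3^M\sum_{l>M'}\frac{(2m)^l}{l!}\le3^{7m}e^{2em-20m}\le e^{-4m}\le\delta^2 .$$

In every case, $\chi(Z_g)$ is independent of $\tilde T$. So $\mathbb EU=0$ if $\theta_g=0$, and $|\mathbb EU-1/(1+j)|\le\delta/2$ otherwise.

**Step 4: Second moment when $h<H/2$.** On $\mathcal B_=$ we have $s_y=y\xi$, and the support of $\nu$ lies in $\{|y|^2\le2\varepsilon\operatorname{Re}y\}$. By (S2), $\varepsilon(1+V_1)\le1$. Hence

$$\mathbb E_{\pm\mu}|1-y\xi|^2=1-2\operatorname{Re}y+|y|^2(1+V_1)\le1,$$

$$\mathbb E_0|1-y\xi|^2=1+|y|^2V_0\le1+m/P .$$

By convexity, the same bounds hold for $1-vy\xi$ with $v\in[0,1]$. Independence and Minkowski's inequality give $\|T(y)\|\le e^{m/2}$, so $\|\int T\,d\nu\|\le3^Me^{m/2}$.

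On $\mathcal B_\ge$, the monotonicity in Step 2 extends the first bound at $y=\varepsilon$ to all $|\theta|\ge\mu$. On the support of $\nu$,

$$|s_y-s_\varepsilon|\le6\rho(1+\|\chi\|_\infty)=1/P.$$

Each factor of $T(y)$ therefore has norm at most $(1+m/P)^{1/2}(1+1/P)$. It follows that $\|\int T\,d\nu\|\le\rho^{-M}e^{1+m/2}\le e^{Cm\ell}$.

**Step 5: Second moment when $h=H/2$.** On $\mathcal B_\ge$, the bound $|e_l|\le(P\|\chi\|_\infty)^l$ gives $|\int\tilde T\,d\nu|\le e^{Cm\ell}$.

On $\mathcal B_=$, put $r_0=\sqrt{mD}/h$. For $|y|=r_0$, (S2) gives

$$\mathbb E\Big|\prod_{p\ne g}\{1-y\xi(Z_p)\}\Big|^2\le\exp\{Pr_0^2V_0+2h(2r_0+r_0^2V_1)\}\le e^{8m}.$$

By Cauchy's formula, $\|e_l\|\le e^{4m}r_0^{-l}$. Since $2\varepsilon/r_0\le\sqrt{m/D}$,

$$\Big\|\int\tilde T\,d\nu\Big\|\le3^M(M'+1)e^{4m}(m/D)^{M'/2}\le e^{CL}.$$

**Step 6: Averaging.** On $\mathcal B_=$,

$$\|\chi(Z_g)\|^2\le1+h/D=1+m^2/(kD)\le e^{CL}.$$

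On $\mathcal B_\ge$, use (S3) instead. Hence $\|U\|\le e^{CL}$ and $\|U\|\le e^{CL\ell}$, respectively.

The columns are independent, so the risk is at most $\delta/2+\sup\|U\|/\sqrt Q$. Since $k\le2L$, enlarging $C$ completes the proof. ∎

## S4 Proof of Theorem 2

Fix $\eta\in(0,1)$, and let $t=P^{\eta-1}$ and $\Lambda=f_1/f_0$. By (1), for large $P$, the quantity $1+(1-t)^2I(t)$ is within a factor 2 of $\int\min(\Lambda,1/t)f_1$.

At $|z|=(\sqrt r+x)\sqrt{2\log P}$ with $x\ge-\sqrt r$, we have $\Lambda\asymp P^{r+2x\sqrt r}$ and $f_1\asymp P^{-x^2}$, uniformly in $x$. By Laplace's method, the integral is $P^{\Gamma+o(1)}$, where

$$\Gamma=\max_{x\ge-\sqrt r}\big[\min\{r+2x\sqrt r,\ 1-\eta\}-x^2\big]\ge\min(r,1-\eta)>0 .$$

The maximum is attained at $x=\min\{\sqrt r,(1-\eta-r)_+/(2\sqrt r)\}$. Since $D(P^\eta)=P^{2\eta-1}I(t)$, we obtain $D(P^\eta)=P^{\Delta(\eta)+o(1)}$, with

$$\Delta(\eta)=\begin{cases}2\eta-1+2r,&\eta\le1-3r,\\ \eta-(1-\eta-r)^2/(4r),&1-3r\le\eta\le1-r,\\ \eta,&\eta\ge1-r.\end{cases} \tag{S4}$$

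This is the familiar sparse-mixture calculation, and $\Delta(\eta)=0$ is the Ingster–Donoho–Jin detection boundary. Our critical scale solves $\Delta(\eta)=\eta/2$ instead.

The function $\Delta(\eta)-\eta/2$ is continuous and strictly increasing. There are three cases.

- For $r\le1/5$, its zero is $\eta=2(1-2r)/3$, which lies in the first range of (S4).
- For $1/5\le r<1$, the equation in the second range is $(1-\eta)^2+(1-r)^2=1$. Its root $\eta=1-\sqrt{r(2-r)}$ lies in that range.
- For $r\ge1$, the function is positive on $(0,1)$.

Since $D(x)/\sqrt x$ increases, $k=P^{o(1)}$ and $h\ge1$, it follows that $h=P^{\min\{2\psi(r),\lambda\}+o(1)}$.

By Cauchy–Schwarz, $D\ge D(1)\ge\|f_1-f_0\|_1^2/P$, and $\|f_1-f_0\|_1\to2$. Thus $1\le\log(em/D)=O(\log P)$, and

$$L=P^{\min\{\psi(r),\lambda/2\}+o(1)}.$$

Finally $\ell=P^{o(1)}$, so Theorem 1 gives the result for both classes. ∎

## S5 Proof of Theorem 3

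**Step 1: Reduction.** Let $Z$ equal $\sqrt{\bar\kappa N}B/\sigma$ plus independent standard Gaussian noise, and let $G=\sigma X/\sqrt{\bar\kappa N}$. Then $GZ$ has mean $XB$, and its vectorization has covariance $I_Q\otimes GG^\top\preceq\Sigma\otimes I_N$. Adding independent Gaussian noise therefore reproduces the law of $Y$. So it suffices to consider randomized rules based on $Z$, with $\mu^2=2r\log P$.

**Step 2: Parameters.** Apply Lemma S1 with $u=(24Kd)^2$ and $b=\lceil P/(2u)\rceil$. Then

$$\gamma_0\ge\tfrac12,\qquad\gamma_1\le\frac1{4K},\qquad\tau\le\{15D(2u)/d\}^{d/2}.$$

Suppose $2u\le P^\eta$ for a fixed $\eta\in(0,2\psi(r))$. Then $\Delta(\eta)<\eta/2$. By (S4) and monotonicity of $D(x)/\sqrt x$, we have $\tau\le P^{-c_1d}$ for large $P$, where $c_1=c_1(r,\eta)>0$.

In case (i), choose $d=\lceil P^{\psi(r)-a/2}\rceil$ and $\eta=2\psi(r)-a/2$. In case (ii), choose $\eta=\psi(r)$, a constant $d>A/c_1$, and $H\ge u+1$. In both cases $Q\tau\to0$ and $b\to\infty$. For large $P$, also $u+1\le H$ and $ub+K\le P$.

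**Step 3: Hypotheses.** Divide the responses into $K$ equal groups. Give predictor $i\le K$ the coefficient $\beta$ on group $i$ and zero elsewhere. Reserve $ub$ further predictors, and set all remaining rows to zero.

Under hypothesis $g\le K$, draw the standardized coefficients of the reserved predictors independently across responses. Use $\pi_0$ in group $g$ and $\pi_1$ in the other groups. Then

- $\mathbb E\varphi_g\ge1/(2K)$;
- the other candidates have mean score at most $1/(4K^2)$;
- every remaining predictor has mean score at most $1/b$, which is at most $1/(4K^2)$ for large $P$.

The shares within a column are nonnegative and sum to at most one, so $\sum_p\operatorname{Var}\varphi_p\le1/Q$. By Chebyshev's inequality, with probability at least $1-144K^4/Q$, every score is within $1/(12K^2)$ of its mean. On this event, $\varphi_g\ge1/(3K)$ and $\varphi_p\le1/(3K^2)$ for all $p\ne g$.

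**Step 4: Testing.** Each hypothesis gives a data law within total variation distance $Q\tau$ of the single law obtained by using $\pi_1$ in every group. Consequently,

$$\frac1K\sum_{g=1}^K\mathbb P_g(\hat g=g)\le\frac1K+Q\tau .$$

Choose a $g$ whose term is at most this average, and condition on the event of Step 3. Some matrix $B$ in that event satisfies

$$\mathbb P_B(\hat g=g)\le\frac{1/K+Q\tau}{1-144K^4/Q}=\frac1K+o(1).\qquad∎$$
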